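# On the Limits of Gossip Algorithms for Pairwise Objectives under Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of connected devices are increasingly asked to learn from data that their owners do not wish to hand over. For objectives given by $U$-statistics of degree two, the gossip algorithms analyzed by Colin, Bellet, Clémençon and Salmon (2026) have guarantees that do not depend on the size of the observation space, but they circulate raw observations. We determine how far such guarantees extend to $\varepsilon$-local differential privacy. If observations take $K$ values, the number of nodes needed for pairwise estimation or convex optimization to a small constant accuracy is, up to logarithmic factors, $\sqrt K/\varepsilon^2$ for $\varepsilon\le1$ and $\sqrt{K/e^{\varepsilon}}$ for $1<\varepsilon\le\ln K$. For Lipschitz kernels in dimension $d\ge6$ and $\varepsilon\le1$, the minimax error with $n$ nodes is $(n\varepsilon^2)^{-2/d}$ up to logarithmic factors, the square of the non-interactive rate. The lower bounds hold on every graph and allow unlimited interaction. For estimation, two rounds attain them.

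## 1 Introduction

Data gathered by phones and sensors are often personal, and this is one of the main reasons for processing them where they are collected. When the quantity of interest is an average over individuals, privacy is easy to obtain: each device perturbs its own term and the network averages the results. In ranking, metric learning and clustering, however, the criterion is an average over *pairs*, and no device can evaluate its terms alone.

Gossip algorithms overcome this obstacle by letting copies of the observations travel through the network. Colin et al. (2026) prove non-asymptotic guarantees for this approach, in both estimation and optimization. Their bounds involve the graph and the magnitude of the objective, but not the size of the observation space. In their Section 6.2, they propose to make the algorithms private by applying the randomized response scheme of Bell et al. (2020), after quantization if the data are continuous. This article determines the most that any improvement of this kind can achieve.

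We make three contributions: (i) we find, up to logarithmic factors and at every privacy level, the network size at which pairwise estimation becomes possible; (ii) we find the minimax rate for Lipschitz kernels in dimension $d\ge6$; (iii) we show that the same limits govern convex pairwise optimization. The table compares worst-case bounds for $\varepsilon\le1$, with $N=n\varepsilon^2$ and logarithms omitted. In its first two rows, the last column is what the cited bounds give after quantization.

| Protocol | Nodes for constant error, $K$ symbols | Error for Lipschitz kernels, $d\ge6$ |
|---|---|---|
| Randomized response (Bell et al., 2020) | $K^2/\varepsilon^2$ | $N^{-1/(2d+2)}$ |
| Optimal non-interactive (Ghazi et al., 2023) | $K/\varepsilon^2$ | $N^{-1/d}$ |
| Optimal with any interaction (this article) | $\sqrt K/\varepsilon^2$ | $N^{-2/d}$ |

The results also have a consequence unrelated to privacy. For $b$-bit observations, the number of bits disclosed by each node can be reduced to $b-2\log_2n$, up to $O(\log b)$, and no further.

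Section 2 sets up the model and reviews earlier work. Sections 3 and 4 treat estimation and optimization, and Section 5 states what remains unresolved. Complete proofs are in the Appendix.

## 2 Background and Preliminaries

Throughout, $n\ge2$, $K\ge4$ and $[K]=\{1,\dots,K\}$. The set of distributions on $[K]$ is $\Delta$, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Private Decentralized Setup - Motivation and Framework

Node $i\in[n]$ holds an observation $x_i\in\mathcal X$. A *protocol* runs for finitely many steps. At each step, either a public coin is tossed, or a node designated by the past *discloses* a bit. This bit may depend on the node's observation, its private coins and the past. The record of all steps is the transcript $Z$, and the output is a function of $Z$.

Every gossip algorithm with finite-precision messages has this form: edge activations are public coins, and $Z$ contains all the traffic and the final estimate. Conversely, a protocol can be run on any connected graph by relaying the disclosed bits. The graph therefore does not appear in our bounds.

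Since private coins are independent, the law of the transcript factorizes:
$$\mathbb P(Z=z\mid x_1,\dots,x_n)=g_0(z)\prod_{i=1}^n g_i(z,x_i). \tag{1}$$
Here $g_0(z)$ is the probability of the public coins in $z$, and $g_i(z,x_i)$ is the probability that node $i$ produces its bits in $z$.

**Disclosure constraints.** A protocol is *$\varepsilon$-private* if changing one observation multiplies (1) by at most $e^\varepsilon$. This is fully interactive local differential privacy. Following Issa et al. (2020), we say that a protocol has *leakage at most $\Lambda$* if
$$\sum_z\max_{x_i}\mathbb P(Z=z\mid x_1,\dots,x_n)\le\Lambda$$
for every $i$ and all values of the other observations.

An $\varepsilon$-private protocol has leakage at most $e^\varepsilon$. If each node discloses at most $B$ bits, the leakage is at most $2^B$. Indeed, (1) is then at most $2^B$ times the probability of $z$ when the bits of node $i$ are replaced by fair coins.

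### 2.2 Pairwise Averages under Local Privacy: Definitions and Earlier Work

A *kernel* on $[K]$ is a symmetric function $h:[K]^2\to[-1,1]$, with $K\times K$ matrix $H$. Put $U(q)=q^\top Hq$. If $p$ is the empirical distribution of the data, the target is
$$\hat U_n=\frac1{n^2}\sum_{i,j=1}^n h(x_i,x_j)=U(p).$$
The *error* of a protocol with output $\tilde U$ is the supremum of $\mathbb E|\tilde U-\hat U_n|$ over all datasets. The protocol may depend on $h$.

Private estimation of $\hat U_n$ was studied by Bell et al. (2020), whose generic estimator has a variance bound of order $K^2/(n\varepsilon^2)$. The closest work to ours is that of Ghazi et al. (2023). They characterize the non-interactive error through an approximate version of the factorization norm $\gamma_2(H)$, which has order $\sqrt K$ in the worst case. They also give a three-round protocol with parametric error once $n$ exceeds a polynomial in $\gamma_2(H)\ln K/\varepsilon$. Our concern is the smallest $n$ at which estimation is possible at all.

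Interaction is known to help for particular functionals (Butucea et al., 2023; Issartel, 2026). In the other direction, Feldman and Ghazi (2017) use finite geometry to separate statistical queries on tuples from queries on single observations. Our first lower bound is in the same spirit.

## 3 Private Estimation of a Pairwise Functional

### 3.1 A Two-Round Algorithm

For any $\bar q\in\Delta$,
$$U(p)=2p^\top H\bar q-U(\bar q)+U(p-\bar q). \tag{2}$$
Once $\bar q$ is public, the first term is an ordinary average over nodes. A second round of this type also appears in Butucea et al. (2023) and Ghazi et al. (2023). The difficulty is to make the remainder $U(p-\bar q)$ small when there are too few nodes to learn either $p$ or $Hp$.

Fix $\kappa\in(0,1/2]$, a power of two $R\in[2,K]$ and an integer $\ell\ge1$.

**The channel.** A node holding $x$ receives one of two questions, chosen by a public fair coin.

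- *Hash question.* A uniform map $g:[K]\to[R]$ is drawn publicly. The node reports $g(x)$ with probability $\kappa$, and a uniform element of $[R]$ otherwise.
- *Kernel question.* A uniform $u\in[K]$ is drawn publicly. The node reports a random sign with mean $\kappa h(u,x)$.

Let $Wq$ be the law of the pair $y=(\text{question},\text{answer})$ when $x\sim q$. Write $\mathrm{KL}_W(\pi\|q)=\mathrm{KL}(W\pi\|Wq)$.

**The cells.** For $J\in[K]^\ell$, let $e_J$ be its empirical distribution. Define the nonempty compact convex set
$$\mathcal C_J=\{q\in\Delta:\|H(q-e_J)\|_\infty\le\rho\},\qquad \rho=\sqrt{\frac{2\ln(4K)}{\ell}}+4\sqrt{\frac{\ln(nK)}n}.$$

**Algorithm 1.**

1. Draw $T=\lceil n/2\rceil$ nodes without replacement. They use the channel independently, producing $y_1,\dots,y_T$.
2. Let $w_1$ be uniform on $[K]^\ell$. For $t=1,\dots,T$, choose points $\pi_{t,J}\in\mathcal C_J$ that jointly minimize
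$$\sum_Jw_t(J)\,\mathrm{KL}_W(\pi_{t,J}\|q_t),\qquad\text{where } q_t=\sum_Jw_t(J)\pi_{t,J}.$$
Then set $w_{t+1}(J)=w_t(J)\,W\pi_{t,J}(y_t)/Wq_t(y_t)$.
3. Put $\bar q=T^{-1}\sum_tq_t$. Each node $i$ discloses a random sign $\sigma_i$ with mean $\kappa(H\bar q)_{x_i}$.
4. Return $\tilde U=\frac2{\kappa n}\sum_i\sigma_i-U(\bar q)$.

Step 2 only processes public information, so the algorithm has two rounds. Step 4 is a standard gossip average.

### 3.2 Non-asymptotic Estimation Bounds

**Theorem 1 (Upper bound).** *Let $h$ be any kernel on $[K]$.*

*(i) For $0<\varepsilon\le1$, there is an $\varepsilon$-private two-round protocol, with at most two bits disclosed per node, whose error is at most*
$$C\left(\frac{\sqrt K\,\ln^2K}{n\varepsilon^2}\right)^{1/3}.$$

*(ii) For every integer $1\le B\le\log_2K$, there is a two-round protocol, with at most $B+1$ bits disclosed per node, whose error is at most*
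$$C\left(\frac{\sqrt{K2^{-B}}\,\ln^2K}{n}\right)^{1/4}.$$
*It is $\varepsilon$-private with $e^\varepsilon=3(2^B+1)$.*

*Sketch of proof.* Maurey's sampling argument (Pisier, 1981) shows that $p$ lies in one of the $K^\ell$ cells. Step 2 brings $\bar q$ within divergence $O(\ell\ln K/n)$ of *some* point of that cell. This point may be far from $p$, but $H$ can hardly tell the two apart. The two questions then control the two factors in $|\delta^\top H\delta|\le\|\delta\|\,\|H\delta\|$. The full proof is in Appendix A.

Step 2 uses the information projections of Csiszár (1975). The principle that a union of $M$ convex models can be handled at cost $\ln M$ appears in general form in Chen and Rakhlin (2025). What is specific here is the choice of cells and questions, which makes the remainder in (2) small.

### 3.3 A Lower Bound Result for Private Pairwise Estimation

Give each symbol $m$ attributes, each taking $2m$ values, and let $h(x,x')$ indicate whether $x$ and $x'$ agree in some attribute. If half of the population shares one value of one attribute, $\hat U_n$ increases by a constant. With suitable attributes, this event is hard to detect.

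**Theorem 2 (Lower bound).** *In each of the following cases, there is a kernel $h:[K]^2\to\{0,1\}$ for which every protocol of the stated type has error at least $1/64$:*

*(i) $\varepsilon$-private protocols, when $\varepsilon\le1$ and $n\le c\sqrt K/\varepsilon^2$;*

*(ii) protocols with leakage at most $\Lambda$, when $n\le c\sqrt{K/\Lambda}/\ln K$.*

The proof is in Appendix B. To combine the two theorems, define
$$n^\star=\begin{cases}\sqrt K/\varepsilon^2,&0<\varepsilon\le1,\\ \sqrt{K/e^\varepsilon},&1<\varepsilon\le\ln K.\end{cases}$$

**Corollary 1 (Critical network size).** *Every kernel admits an $\varepsilon$-private protocol with error at most $C(n^\star\ln^2K/n)^{1/4}$. If $n\le cn^\star/\ln K$, some kernel forces every $\varepsilon$-private protocol to have error at least $1/64$.*

*Proof.* If $e^\varepsilon<9$, use Theorem 1(i) with privacy level $\min(\varepsilon,1)$, or output zero if that gives a better bound. Otherwise use Theorem 1(ii) with the largest $B$ such that $3(2^B+1)\le e^\varepsilon$. This $B$ satisfies $2^B\ge e^\varepsilon/9$. The lower bound follows from Theorem 2, with $\Lambda=e^\varepsilon$ when $\varepsilon>1$. ∎

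The exponent of $e^\varepsilon$ is unusual. Weakening privacy saves a factor $e^{\varepsilon}$ in the number of nodes for histogram estimation, but only $e^{\varepsilon/2}$ here.

For the consequence on compression, take $K=2^b$ and $Cb^2\le n\le\sqrt K$. By parts (ii) of both theorems, the number of bits per node needed to reach error below $1/64$ for all kernels is
$$b-2\log_2n\pm O(\log b).$$
In a network of size polynomial in $b$, some node must therefore disclose almost as many bits as a raw swap does.

### 3.4 Continuous Observations

Call a symmetric function $h$ on $[0,1]^d\times[0,1]^d$ a *Lipschitz kernel* if
$$|h(x,x')-h(u,u')|\le\|x-u\|_\infty+\|x'-u'\|_\infty.$$

**Theorem 3 (Minimax rate).** *Let $d\ge6$, $0<\varepsilon\le1$ and $N=n\varepsilon^2\ge2$. Every Lipschitz kernel admits an $\varepsilon$-private two-round protocol with error at most $CN^{-2/d}\ln^{7/3}N$. For some Lipschitz kernel, every $\varepsilon$-private protocol has error at least $cN^{-2/d}$.*

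The proof, given in Appendix C, quantizes at all dyadic scales. The finest scale may have as many as $N^2$ cubes, far more than the number of nodes when $\varepsilon$ is constant. Interaction thus squares the non-interactive rate, but no protocol escapes the curse of dimensionality.

## 4 Private Optimization of a Pairwise Objective Function

We now consider the problem studied by Colin et al. (2026):
$$\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1{n^2}\sum_{i,j=1}^nf(\theta;x_i,x_j).$$
The set $\Theta\subset\mathbb R^k$ is closed, convex and contained in the ball of radius $D$ about the origin. Each $f(\cdot\,;x,x')$ is convex and $L$-Lipschitz. The *excess risk* of a protocol with output $\tilde\theta\in\Theta$ is the supremum over datasets of $\mathbb EF(\tilde\theta)-\min_\Theta F$.

**Theorem 4 (Pairwise convex optimization).**

*(i) Let $\mathcal X=[K]$, $0<\varepsilon\le\ln K$ and $0<\alpha\le1/2$. If $n\ge n^\star(\ln K/\alpha)^C$, every such objective admits an $\varepsilon$-private protocol with excess risk at most $\alpha LD$, whatever the dimension $k$. If $n\le cn^\star/\ln K$, some objective with $k=L=D=1$ forces excess risk at least $2^{-13}$.*

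*(ii) Let $d,\varepsilon,N$ be as in Theorem 3, and let $\Theta=[0,1]^k$ and $L=1$. If each $f(\theta;\cdot,\cdot)$ is a Lipschitz kernel, an $\varepsilon$-private protocol achieves excess risk at most $N^{-2/d}(C\ln N)^{Ck}$. Some objective in this class forces excess risk at least $cN^{-2/d}$.*

See Appendix D for the proof. If $f$ depends on only one observation, the quantities estimated in the proof of (i) are ordinary means. For $\varepsilon\le1$, the same argument then needs only $(\ln K/\alpha)^C/\varepsilon^2$ nodes. Under local privacy, pairwise objectives can therefore require exponentially more nodes than separable ones.

This contrasts with the lower bound in Theorem 3 of Colin et al. (2026). Its distance parameter lies between the diameter of the graph and twice the diameter, so it differs from the separable bound only by a constant factor.

## 5 Concluding Remarks and Future Work

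Guarantees that are independent of the observation space cannot survive local privacy or substantial compression. We have identified the resulting loss, up to logarithmic factors, for finite alphabets at constant accuracy and for Lipschitz kernels with $d\ge6$.

We do not determine the optimal dependence on the accuracy in Theorem 1, and Theorem 3 does not cover $d\le5$. Algorithm 1 maintains $K^{O(\ln K/\alpha^2)}$ weights to reach accuracy $\alpha$, so it establishes a statistical limit and is not suited to small devices. Finally, our lower bounds assume that all messages are observed. They do not apply to the secure two-party protocol of Bell et al. (2020).

## Appendix A. Pairwise estimation

### A.1 Preliminary Results

We use Hoeffding's inequality (1963): the mean of $s$ draws from a population in $[-1,1]$, with or without replacement, deviates from its expectation by more than $a$ with probability at most $2e^{-sa^2/2}$.

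All output probabilities of the channel are positive. Changing its input multiplies them by at most
$$1+\frac{\kappa R}{1-\kappa}\le1+2\kappa R\le K+1. \tag{3}$$

**Lemma 1 (Approaching the cell of the data).** *For every dataset, there is a random $\bar\pi\in\Delta$ such that*
$$\|H(p-\bar\pi)\|_\infty\le2\rho\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}_W(\bar\pi\|\bar q)\le\frac{5\ell\ln K}n.$$

*Proof.* Let $J$ consist of $\ell$ independent draws from $p$. Hoeffding's inequality and a union bound give $\|H(p-e_J)\|_\infty\le\sqrt{2\ln(4K)/\ell}$ with probability at least $1/2$. Fix such a tuple $J^*$ and write $\mathcal C=\mathcal C_{J^*}$. Then $p\in\mathcal C$.

Let $\mathcal F_t$ be generated by the identities and channel outputs of the first $t-1$ nodes drawn. Let $p_t$ be the empirical distribution of the other nodes. Given $\mathcal F_t$, the output $y_t$ has law $Wp_t$. The other nodes form a uniform subset of size at least $n/2$, so
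$$\mathbb P(p_t\notin\mathcal C)\le\mathbb P\left(\|H(p_t-p)\|_\infty>4\sqrt{\ln(nK)/n}\right)\le2K(nK)^{-4}. \tag{4}$$

For any points $\pi_J$ with $w_t$-mean $q'$, and any $q\in\Delta$,
$$\sum_Jw_t(J)\,\mathrm{KL}_W(\pi_J\|q)=\sum_Jw_t(J)\,\mathrm{KL}_W(\pi_J\|q')+\mathrm{KL}_W(q'\|q).$$
Step 2 therefore minimizes the left side jointly over $q$ and the points $\pi_J\in\mathcal C_J$. All weights are positive, so $\pi_t:=\pi_{t,J^*}$ minimizes $\mathrm{KL}_W(\cdot\|q_t)$ on $\mathcal C$.

Put $\lambda_t(y)=\ln\big(W\pi_t(y)/Wq_t(y)\big)$. If $p_t\in\mathcal C$, first-order optimality gives $\sum_y(Wp_t-W\pi_t)(y)\,\lambda_t(y)\ge0$, that is,
$$\mathbb E[\lambda_t(y_t)\mid\mathcal F_t]\ge\mathrm{KL}_W(\pi_t\|q_t).$$
If $p_t\notin\mathcal C$, this inequality fails by at most $2\ln(K+1)$, because $|\lambda_t|\le\ln(K+1)$ by (3).

The update preserves the total weight, so
$$\sum_{t=1}^T\lambda_t(y_t)=\ln\frac{w_{T+1}(J^*)}{w_1(J^*)}\le\ell\ln K.$$
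Taking expectations and using (4),
$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}_W(\pi_t\|q_t)\le\ell\ln K+\frac{4\ln(K+1)}{(nK)^3}\le\ell\ln K+1\le\tfrac52\ell\ln K.$$
Set $\bar\pi=T^{-1}\sum_t\pi_t$. Joint convexity of the divergence and $T\ge n/2$ give the second claim. The first holds because $p$ and $\bar\pi$ both lie in $\mathcal C$. ∎

**Lemma 2 (The channel controls the quadratic form).** *Let $\pi,q\in\Delta$, $\delta=\pi-q$ and $I=\mathrm{KL}_W(\pi\|q)$.*

*(a) If $R=2$, then $|U(\delta)|\le2\sqrt K\,I/\kappa^2$.*

*(b) If $\kappa=1/2$, then $|U(\delta)|\le12\sqrt I+32\sqrt{K/R}\;I$.*

*Proof.* Write $I=(I_1+I_2)/2$, where $I_1$ and $I_2$ are the average divergences for hash and kernel questions. By Pinsker's inequality, two random signs with means $a$ and $a'$ have divergence at least $(a-a')^2/2$. Hence
$$I_2\ge\frac{\kappa^2}{2K}\|H\delta\|^2. \tag{5}$$

(a) View $g$ as a uniform sign vector. The same inequality gives $I_1\ge\kappa^2\,\mathbb E\langle g,\delta\rangle^2/2=\kappa^2\|\delta\|^2/2$. Therefore
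$$|U(\delta)|\le\|\delta\|\,\|H\delta\|\le\frac{\sqrt K}2\left(\|\delta\|^2+\frac{\|H\delta\|^2}K\right)\le\frac{2\sqrt K}{\kappa^2}I.$$

(b) Put $a_x=\pi_x+q_x+4/R$ and $X=\sum_x\delta_x^2/a_x$. Fix a hash value $b$ and let $\xi_x=\mathbf 1\{g(x)=b\}-1/R$. These variables are independent and centered. Their variance is $v=(1-1/R)/R$, and their third moment is at most $v$. Define
$$A_b=\sum_x\delta_x\xi_x,\qquad M_b=\frac4R+\sum_x(\pi_x+q_x)\xi_x,\qquad Y_b=\sum_x\frac{\delta_x}{a_x}\xi_x.$$
Given $g$, let $P_b$ and $Q_b$ be the probabilities of answer $b$ under $\pi$ and $q$. Then $P_b-Q_b=A_b/2$ and $P_b+Q_b=M_b/2>0$. Consequently,
$$\mathrm{KL}(P\|Q)\ge\sum_b\left(\sqrt{P_b}-\sqrt{Q_b}\right)^2\ge\sum_b\frac{(P_b-Q_b)^2}{2(P_b+Q_b)}=\frac14\sum_b\frac{A_b^2}{M_b}.$$

Independence gives $\mathbb E[A_bY_b]=vX$ and $\mathbb E[M_bY_b^2]\le vX$. Since $A_b^2/M_b\ge2A_bY_b-M_bY_b^2$, we obtain $I_1\ge RvX/4\ge X/8$. Thus $X\le16I$, while (5) gives $\|H\delta\|^2\le16KI$. By the Cauchy–Schwarz inequality and $\|H\delta\|_\infty\le2$,
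$$U(\delta)^2\le X\sum_xa_x(H\delta)_x^2\le16I\left(8+\frac{64KI}R\right).$$
Taking square roots proves (b). ∎

### A.2 Proof of Theorem 1

By symmetry of $H$ and Lemma 1,
$$|U(p-\bar q)-U(\bar\pi-\bar q)|=|(p+\bar\pi-2\bar q)^\top H(p-\bar\pi)|\le8\rho.$$
Given the first round, $\tilde U$ has mean $2p^\top H\bar q-U(\bar q)$ and variance at most $4/(\kappa^2n)$. Identity (2) yields
$$\mathbb E|\tilde U-\hat U_n|\le8\rho+\mathbb E|U(\bar\pi-\bar q)|+\frac2{\kappa\sqrt n}. \tag{6}$$
By (3), which also applies with $R=2$ to the second-round sign, changing one observation multiplies the probability of a transcript by at most $(1+2\kappa R)(1+4\kappa)$.

In each part, let $\alpha$ be the stated bound without its constant. If $\alpha>1$, output zero. Otherwise take $\ell=\lceil\ln K/\alpha^2\rceil$. In both parts $\alpha\ge(\ln^2K/n)^{1/3}$, which implies $\sqrt{\ln(nK)/n}\le C\alpha$ and hence $\rho\le C\alpha$. Lemma 1 gives
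$$\mathbb E\,\mathrm{KL}_W(\bar\pi\|\bar q)\le\frac{C\ln^2K}{n\alpha^2}. \tag{7}$$

(i) Take $R=2$ and $\kappa=\varepsilon/8$. The privacy ratio is at most $(1+\varepsilon/2)^2\le e^\varepsilon$. By Lemma 2(a) and (7), the middle term of (6) is at most $C\sqrt K\ln^2K/(n\varepsilon^2\alpha^2)=C\alpha$. The last term is at most $C\alpha^{3/2}$.

(ii) Take $R=2^B$ and $\kappa=1/2$. The privacy ratio is at most $3(R+1)$. The right side of (7) equals $C\alpha^2\sqrt{R/K}$. Lemma 2(b) and Jensen's inequality bound the middle term of (6) by $C\alpha$. The last term is at most $C\alpha^2$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Reduction to one posterior at a time

As in Duchi and Rogers (2019), interaction is handled through the factorization (1).

Let $\Omega\subseteq[K]$. Let $F_1,\dots,F_m:\Omega\to[2m]$ be *balanced* maps, meaning that all fibers of each map have the same size. Set $h(x,x')=1$ if $x,x'\in\Omega$ and $F_j(x)=F_j(x')$ for some $j$. Set $h(x,x')=0$ otherwise.

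Let $p_0$ be uniform on $\Omega$. For $v=(j,a)$ uniform in $[m]\times[2m]$, let $q_v$ be uniform on $F_j^{-1}(a)$, and put $p_v=(p_0+q_v)/2$. Then $\mathbb E_vq_v=p_0$ and $U(q_v)=1$. A union bound gives $U(p_0)\le1/2$. Hence
$$\mathbb E_vU(p_v)-U(p_0)=\frac{1-U(p_0)}4\ge\frac18.$$

Let $P_0$ and $P_v$ be the laws of the transcript when the observations are i.i.d. from $p_0$ and $p_v$. Put $\mathcal I=\mathbb E_v\mathrm{KL}(P_0\|P_v)$.

For i.i.d. data with law $q$ on $\Omega$, we have $\mathbb E\hat U_n=1/n+(1-1/n)U(q)$. The expected target under the mixture over $v$ thus exceeds its value under $p_0$ by at least $1/16$. We may clip the output to $[0,1]$. Its expectations then differ by at most $\sqrt{\mathcal I/2}$, by Pinsker's and Jensen's inequalities. Therefore
$$2\cdot\text{error}\ge\frac1{16}-\sqrt{\mathcal I/2},$$
and it suffices to show that $\mathcal I\le1/512$.

For $P_0(z)>0$, define the posterior density
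$$\psi_{i,z}(x)=\frac{g_i(z,x)}{\langle p_0,g_i(z,\cdot)\rangle}=\frac{P_0(z\mid x_i=x)}{P_0(z)},\qquad x\in\Omega.$$
It satisfies $\langle p_0,\psi_{i,z}\rangle=1$. By (1),
$$\frac{P_v(z)}{P_0(z)}=\prod_{i=1}^n\frac{1+\langle q_v,\psi_{i,z}\rangle}2.$$
Let $\Phi(s)=\frac{s-1}2-\ln\frac{1+s}2$. Since $\mathbb E_v\langle q_v,\psi_{i,z}\rangle=1$,
$$\mathcal I=\sum_{i=1}^n\mathbb E_{Z\sim P_0}\,\mathbb E_v\,\Phi(\langle q_v,\psi_{i,Z}\rangle). \tag{8}$$
We have $\Phi(1)=\Phi'(1)=0$ and $\Phi''(s)=(1+s)^{-2}\le\min(1,1/s)$. Thus, for $s\ge0$,
$$\Phi(s)\le\frac{(s-1)^2}2\qquad\text{and}\qquad\Phi(s)\le s\ln s-s+1. \tag{9}$$

### B.2 Proof of part (i)

Let $2m$ be the largest power of two not exceeding $\sqrt K$, so that $m\ge\sqrt K/4$. Identify $\Omega$ with the plane over the field with $2m$ elements. Take $F_j(u,w)=w+\lambda_ju$, for distinct field elements $\lambda_1,\dots,\lambda_m$.

Under $p_0$, these maps are uniform and pairwise independent. The spaces of centered functions of the different $F_j$ are therefore orthogonal in $L^2(p_0)$. For $\psi=\psi_{i,z}$, Bessel's inequality gives
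$$\mathbb E_v(\langle q_v,\psi\rangle-1)^2=\frac1m\sum_{j=1}^m\big\|\mathbb E_{p_0}[\psi-1\mid F_j]\big\|_{L^2(p_0)}^2\le\frac{\|\psi-1\|^2_{L^2(p_0)}}m.$$
Privacy implies $|\psi-1|\le e^\varepsilon-1\le2\varepsilon$. By (8) and (9), $\mathcal I\le2n\varepsilon^2/m\le8c$. This is at most $1/512$ for small $c$. ∎

### B.3 Proof of part (ii)

Take $m=\lfloor\sqrt{K/\Lambda}/2\rfloor$. For small $c$, the hypothesis and $n\ge2$ ensure that $m\ge1$ and $m\ge\sqrt{K/\Lambda}/4$. Let $|\Omega|$ be the largest multiple of $2m$ not exceeding $K$, so that $|\Omega|\ge K/2$.

For a distribution $\mu$ on $\Omega$, let $F_j\mu$ be its image under $F_j$. Put $S(\mu)=\sum_j\mathrm{KL}(F_j\mu\|\mathsf u)$, where $\mathsf u$ is uniform on $[2m]$. The next lemma is a version of the probabilistic construction of randomness extractors; see Agrawal (2019) for extractors in relative entropy.

**Lemma 3 (Random attributes).** *There are balanced maps such that, for every distribution $\mu$ on $\Omega$,*
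$$S(\mu)\le\ln(3K)\left(1+8m^2\|\mu\|_\infty\right).$$

*Proof.* We recall the method of types (Cover and Thomas, 2006, Section 11.1). The empirical distribution of $s$ independent draws from $\mathsf u$ takes at most $(s+1)^{2m}$ values. Each possible value $\nu$ has probability between $(s+1)^{-2m}e^{-s\,\mathrm{KL}(\nu\|\mathsf u)}$ and $e^{-s\,\mathrm{KL}(\nu\|\mathsf u)}$.

Let $\mu_A$ be uniform on a nonempty set $A\subseteq\Omega$. For a uniformly random map $F:\Omega\to[2m]$, these facts give
$$\mathbb Ee^{|A|\,\mathrm{KL}(F\mu_A\|\mathsf u)}\le(K+1)^{2m},\qquad\mathbb P(F\text{ is balanced})\ge(K+1)^{-2m}.$$
For $m$ independent uniform balanced maps, it follows that $\mathbb Ee^{|A|S(\mu_A)}\le(K+1)^{4m^2}$. By Markov's inequality, the bound
$$S(\mu_A)\le\ln(3K)\left(1+4m^2/|A|\right)$$
fails with probability at most $(3K)^{-|A|}$. The sum of these probabilities over all $A$ is at most $\sum_{s\ge1}3^{-s}<1$. Fix maps for which the bound holds for every $A$.

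For a general $\mu$, put $s=\lfloor1/\|\mu\|_\infty\rfloor\ge1/(2\|\mu\|_\infty)$. The distributions bounded by $1/s$ form a polytope whose vertices are the $\mu_A$ with $|A|=s$. Convexity of $S$ completes the proof. ∎

Apply the lemma to $\mu=\psi_{i,z}/|\Omega|$. Since $\langle q_{(j,a)},\psi_{i,z}\rangle=2m\,(F_j\mu)(a)$, the second inequality in (9) gives
$$\mathbb E_v\Phi(\langle q_v,\psi_{i,z}\rangle)\le S(\mu)/m.$$
Averaging the leakage condition over the other observations gives
$$\mathbb E_{P_0}\|\psi_{i,Z}\|_\infty=\sum_z\max_{x\in\Omega}P_0(z\mid x_i=x)\le\Lambda.$$
Hence, by (8),
$$\mathcal I\le\frac{n\ln(3K)}m\left(1+\frac{16m^2\Lambda}K\right)\le\frac{5n\ln(3K)}m\le40c.$$
This is at most $1/512$ for small $c$. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** Let $h_j(x,x')$ be the value of $h$ at the centers of the dyadic cubes of side $2^{-j}$ that contain $x$ and $x'$. Then $h_0$ is a known constant and $|h-h_j|\le2^{-j}$. For $j\ge1$, the function $2^j(h_j-h_{j-1})$ is a kernel on $2^{jd}$ symbols with values in $[-1,1]$.

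Put $j_0=\lfloor(2/d)\log_2N\rfloor$, so that $2^{-j_0}\le2N^{-2/d}$ and $j_0\le\ln N$. If $j_0=0$, output $h_0$. Otherwise, run the protocols of Theorem 1(i) in parallel for $j=1,\dots,j_0$, each with privacy level $\varepsilon/j_0$. Add the rescaled estimates to $h_0$. This protocol is $\varepsilon$-private, and its error is at most
$$2^{-j_0}+C\sum_{j=1}^{j_0}2^{-j}\left(\frac{2^{jd/2}\,j_0^2\ln^2N}{N}\right)^{1/3}.$$
Since $d\ge6$, the summands are nondecreasing in $j$. Also $2^{j_0d/2}\le N$. The total is therefore at most $C2^{-j_0}\ln^{7/3}N$, as required.

**Lower bound.** Let $c_0\le1$ be a valid constant in Theorem 2(i). Put $g=\lceil(N/c_0)^{2/d}\rceil$ and $K=g^d$, so that $n\le c_0\sqrt K/\varepsilon^2$. Identify $[K]$ with a grid of spacing $1/g$ in $[0,1]^d$, and let $h$ be the hard kernel. Define
$$\tilde h(x,x')=\min\left\{\frac1g,\ \min_{u,u'\in[K]}\left(\frac{h(u,u')}g+\|x-u\|_\infty+\|x'-u'\|_\infty\right)\right\}. \tag{10}$$
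This is a Lipschitz kernel with values in $[0,1/g]$, and it equals $h/g$ on the grid. By Theorem 2(i), every $\varepsilon$-private protocol has error at least $1/(64g)\ge cN^{-2/d}$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Lower bounds

For (i), take $\Theta=[0,1]$ and $f(\theta;x,x')=\frac12(\theta-h(x,x'))^2$, with $h$ the hard kernel of Theorem 2. Then $F(\theta)-\min F=\frac12(\theta-\hat U_n)^2$. By Jensen's inequality, the excess risk is at least $\frac12\cdot64^{-2}=2^{-13}$.

For (ii), take $f(\theta;x,x')=\frac1{2g}(\theta_1-g\tilde h(x,x'))^2$, with $\tilde h$ as in (10). This objective is convex in $\theta$ and satisfies both Lipschitz conditions. The same argument gives excess risk at least $2^{-13}/g\ge cN^{-2/d}$.

### D.2 Upper bound for finite alphabets

Rescale so that $L=D=1$. Put $\beta=c\alpha$ and $T=\lceil\beta^{-2}\rceil$. We run $T$ steps of projected subgradient descent with step size $T^{-1/2}$.

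At the current point $\theta_t$, choose for each pair $(x,x')$ a subgradient of norm at most one. Symmetrize these vectors to obtain $G(x,x')$. Then $\gamma_t=\sum_{x,x'}p_xp_{x'}G(x,x')$ is a subgradient of $F$, and it lies in the convex hull $\mathcal K$ of the vectors $G(x,x')$.

The Johnson–Lindenstrauss lemma provides a linear map $\Pi$ into $\mathbb R^r$, with $r=\lceil C\beta^{-4}\ln K\rceil$, that preserves all inner products among these $K^2$ vectors within $\beta^2$. By bilinearity, the same holds on $\mathcal K$. Each coordinate of $\Pi G/2$ is a kernel on $[K]$.

Estimate each coordinate of $\Pi\gamma_t$ by applying Corollary 1 to a uniformly drawn group of $n'=\lfloor\beta n/(Tr^2)\rfloor$ unused nodes. Each node is used at most once, so the whole protocol is $\varepsilon$-private. Conditionally on the past, there are three sources of error.

- At most $\beta n/r$ nodes have been used. The distribution $p'$ of the unused nodes thus satisfies $\|p'-p\|_1\le2\beta/r$, which contributes $O(\beta/r)$.
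- The distribution $p''$ of the group satisfies $|U(p'')-U(p')|\le2\|H(p''-p')\|_\infty$, where $H$ is the kernel being estimated. By Hoeffding's inequality, this has expectation $O(\sqrt{\ln K/n'})$.
- The private protocol contributes $O\big((n^\star\ln^2K/n')^{1/4}\big)$.

For a large enough exponent $C$ in the theorem, $n'\ge n^\star(r/\beta)^4\ln^2K$. All three errors are then $O(\beta/r)$. The vector $y$ of estimates therefore satisfies $\mathbb E\|y-\Pi\gamma_t\|\le C\beta$.

Let $\tilde\gamma_t$ minimize $\|\Pi\gamma-y\|$ over $\gamma\in\mathcal K$. Then $\|\tilde\gamma_t\|\le1$ and
$$\|\tilde\gamma_t-\gamma_t\|^2\le\|\Pi(\tilde\gamma_t-\gamma_t)\|^2+4\beta^2\le4\|y-\Pi\gamma_t\|^2+4\beta^2.$$
Use $\tilde\gamma_t$ in the update. For a minimizer $\theta^\star$, telescoping $\|\theta_t-\theta^\star\|^2$ gives $\sum_t\langle\tilde\gamma_t,\theta_t-\theta^\star\rangle\le\frac52\sqrt T$. The average iterate $\tilde\theta$ thus satisfies
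$$\mathbb EF(\tilde\theta)-F(\theta^\star)\le\frac5{2\sqrt T}+\frac2T\sum_{t=1}^T\mathbb E\|\tilde\gamma_t-\gamma_t\|\le C\beta\le\alpha.$$

### D.3 Upper bound for Lipschitz objectives

First let $\varphi$ be convex and $1$-Lipschitz on $[0,1]$, with values available within $e$. Query the two trisection points of the current interval, and discard the outer third next to the larger estimate. By convexity, this increases the minimum over the interval by at most $2e$. After $s$ steps, every remaining point is within $2se+(2/3)^s$ of optimal in value.

Apply this search recursively to the coordinates of $\theta$. Partial minimization over a cube preserves convexity and the Lipschitz constant. Each evaluation of a partial minimum is performed by an inner search, and one final inner search completes the output. In total, $Q=(2s+1)^k$ values of $F$ are queried.

Let $e$ be the largest error among these values, and let $e_j$ bound the suboptimality of a search over $j$ coordinates. We may take $e_0=0$ and
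$$e_j=(2s+1)(e+e_{j-1})+(2/3)^s.$$
By induction, $e_k\le(2s+2)^k\big(e+(2/3)^s\big)$.

Take $s=\lceil3\ln N\rceil$, so that $(2/3)^s\le1/N$. Answer each query by Theorem 3 with privacy level $\varepsilon/Q$. If $N/Q^2<2$, use instead the constant $h_0$ of Appendix C, whose error is at most one. The protocol is $\varepsilon$-private, and each answer has conditional expected error at most $CQN^{-2/d}\ln^{7/3}N$. Summing over the queries gives $\mathbb Ee\le CQ^2N^{-2/d}\ln^{7/3}N$. Hence $\mathbb Ee_k\le N^{-2/d}(C\ln N)^{Ck}$. ∎
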